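\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sig}{\mathbb{S}}
\newcommand{\dom}[1]{\mathit{dom}(#1)}
\newcommand{\view}[2]{#1\langle #2\rangle}
\newcommand{\pred}[1]{\mathtt{#1}}
\newcommand{\step}{\Rightarrow}
\newcommand{\qfin}{q_{\mathrm{fin}}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

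\title{A Shortcut on the Sticky Path:\\ Deciding Navigational Queries by Automaton Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sticky rulesets are a prominent fragment of existential rules with decidable conjunctive query answering. Ostropolski-Nalewaja and Rudolph showed that entailment of (two-way) regular path queries under such rulesets is decidable as well. Their proof combines two semi-decision procedures with a series of ruleset transformations and a finite countermodel construction. We give a short, self-contained proof of this theorem in the same setting of constant-free rules and paths over binary predicates. We add transitions to the automaton of the query, keeping its states, until it can be evaluated directly on the database. Correctness rests on one lemma about a single rule application. The proof also yields elementary complexity bounds, including \textsc{NL}-completeness in data complexity. With little extra work, it shows decidability for conjunctive two-way regular path queries, which had been left open.
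\end{abstract}

\section{Introduction}

\emph{Existential rules}, or \emph{tuple-generating dependencies}, are widely used to state background knowledge about a database. The basic reasoning task is to decide whether a query follows from the data and the rules together. This is undecidable in general, even for \emph{conjunctive queries} (CQs), so the rules have to be restricted. One well-studied restriction is \emph{stickiness} \citep{CGP10}. Roughly, it demands that a term on which a rule performs a join is kept in everything derived from that rule application.

Graph data calls for queries that follow paths of unbounded length, such as \emph{regular path queries} (RPQs), their two-way variant (2RPQs), and conjunctions of those (C2RPQs). The complexity of answering them is known for lightweight description logics \citep{BOS15} and for linear and guarded rules \citep{BBMT26}. Decidability holds more generally for rulesets with universal models of finite cliquewidth \citep{FLOR23}. These results exploit tree-like models, which sticky rulesets do not guarantee.

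\citet{ONR24} proved that RPQ and 2RPQ entailment under sticky rulesets is decidable nevertheless. They semi-decide entailment and non-entailment separately. For the latter, they rewrite the rule bodies, take cores, add rules with identified join variables, and delete the rules with several join variables. An analysis of a tailored Skolem chase shows that, over a suitably extended database, the resulting ``stellar'' ruleset entails the same RPQs. Finite countermodels for stellar rulesets are then obtained by merging terms according to two kinds of types. We know of no other proof. This one provides no complexity bound and does not cover conjunctions of RPQs, and \citet{BBMT26} still report both gaps.

This paper contributes the following. As in the work of \citet{ONR24}, rules are constant-free and paths use binary predicates only.
\begin{itemize}
\item We prove directly that RPQ and 2RPQ entailment under sticky rulesets is decidable (Theorem~\ref{thm:main}). The proof leaves the rules and the database unchanged and builds no finite model. It does not assume that CQs are rewritable, or even decidable, under sticky rulesets.
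\item The resulting algorithm runs in doubly exponential time, and in exponential time for bounded arity. In data complexity, the problem is \textsc{NL}-complete (Corollary~\ref{cor:complexity}).
\item The same tools decide C2RPQ entailment under sticky rulesets (Theorem~\ref{thm:conj}).
\end{itemize}

Our argument combines three known ideas. First, when a CQ is rewritten under sticky rules, every newly introduced variable occurs only once and can be treated as a wildcard \citep{CGP10,GOP14}. This is the origin of our \emph{patterns}. Second, the detours of a path through anonymous terms can be summarized by pairs of automaton states, as done by \citet{BOS15} and \citet{BBMT26}. A related rewriting for linear rules with transitivity is due to \citet{BBMR15}. Third, saturating an automaton with transitions is a classical technique for free groups, monadic string rewriting, and pushdown systems \citep{Benois69,BO93,BEM97}. What we add is Lemma~\ref{lem:local}, which makes these ideas work together. It shows that a detour through the terms created by one sticky rule application depends only on a bounded amount of information about its two endpoints.

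\section{Preliminaries}

\noindent\textbf{Instances and homomorphisms.}
We work over a finite signature $\sig$ of predicates of arbitrary arity. An \emph{instance} $\I$ consists of a non-empty set $\dom{\I}$ of \emph{terms} and a set of atoms over these terms. A term need not occur in any atom; for queries, this matters only for paths of length zero. A \emph{database} is a finite instance whose terms are constants. A \emph{homomorphism} $\I\to\J$ is a function $\dom{\I}\to\dom{\J}$ that sends atoms of $\I$ to atoms of $\J$. It \emph{fixes} a set $T$ if it is the identity on $T$. Homomorphisms need not fix constants unless we say so.

\runin{Path queries.}
Let $A$ be a regular expression over the letters $\pred{E}$ and $\pred{E}^-$, for binary $\pred{E}\in\sig$. An atom $\pred{E}(s,t)$ can be traversed from $s$ to $t$ reading $\pred{E}$, and from $t$ to $s$ reading $\pred{E}^-$. We write $\I\models A(s,t)$ if some path from $s$ to $t$ in $\I$, possibly with repetitions, reads a word of $A$. A \emph{2RPQ} has the form $\exists\bar z.\,A(x,y)$ with $x\neq y$ and $\bar z\subseteq\{x,y\}$. It is an \emph{RPQ} if it uses no letter $\pred{E}^-$. A \emph{C2RPQ} has the form $\exists\bar z.\,\bigwedge_{i=1}^m A_i(x_i,y_i)$, where variables may be repeated freely.

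\subsection{Existential Rules and the Chase}

A \emph{rule} is a universally closed implication $B\to\exists\bar z.\,H$. Its \emph{body} $B$ and its \emph{head} $H$ are finite sets of atoms over variables, read as conjunctions, and $\bar z$ lists the variables of $H$ that are not in $B$. A \emph{ruleset} $\rs$ is a finite set of rules. A \emph{model} of $\db$ and $\rs$ is an instance that contains $\db$ and satisfies $\rs$. For a query $Q$ and a tuple $\bar a$ of constants of $\db$, we write $\db,\rs\models Q(\bar a)$ if all such models satisfy $Q(\bar a)$.

\runin{Rule applications.}
Let $h$ be a function on the variables of a rule $B\to\exists\bar z.\,H$ such that $h(B)\subseteq\I$, and such that $h(\bar z)$ consists of pairwise distinct terms outside $\dom{\I}$. \emph{Applying} the rule \emph{via} $h$ adds to $\I$ the \emph{new terms} $h(\bar z)$ and the atoms $h(H)$. We write $\I\step\J$ if $\J=\I$ or if $\J$ results from $\I$ by one application of a rule of $\rs$. We need only two standard facts about this relation.

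\begin{observation}\label{obs:chase}
\textup{(a)} If $\I\step\J$ and $\M\models\rs$, then every homomorphism $\I\to\M$ extends to a homomorphism $\J\to\M$.

\textup{(b)} If $\db,\rs\models Q(\bar a)$ for a C2RPQ $Q$, then there is a finite sequence $\db=\I_0\step\dots\step\I_n$ with $\I_n\models Q(\bar a)$.
\end{observation}
\begin{proof}
For (a), send the new terms to witnesses for the applied rule in $\M$. For (b), take a \emph{chase}, that is, a sequence $\db=\I_0\step\I_1\step\cdots$ in which every match of a rule body is eventually used in an application. Its union is a model and so satisfies $Q(\bar a)$. The finitely many witnessing paths lie in some $\I_n$.
\end{proof}

\subsection{Stickiness}

\begin{definition}\label{def:sticky}
A ruleset is \emph{sticky} if some argument positions of the predicates can be \emph{marked} so that every rule has the following property. Whenever a variable occurs more than once in the body, or at a marked position in the body, it occurs at a marked position in each head atom.
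\end{definition}

For heads with one atom, this is the definition used by \citet{ONR24}. We admit larger heads because they cost nothing in the proof. A suitable marking can be found by trying all candidates.

\section{Deciding RPQs by Saturation}\label{sec:main}

\begin{theorem}\label{thm:main}
Given a database $\db$, a sticky ruleset $\rs$, an RPQ or 2RPQ $Q$, and a tuple $\bar a$ of constants of $\db$, it is decidable whether $\db,\rs\models Q(\bar a)$.
\end{theorem}

From now on, we fix a sticky ruleset $\rs$ together with a marking as in Definition~\ref{def:sticky}.

\runin{Overview of the proof.}
An entailed query is witnessed by a path that appears after finitely many rule applications. We undo these applications one at a time, starting with the last. Whenever the path leads from an old term $s$ through new terms to an old term $t$, we replace this part by a single step from $s$ to $t$. We shall see that such a step can be justified by a small CQ that already held for $s$ and $t$, and that only finitely many such CQs exist. All the required steps can therefore be added to the automaton of the query in advance.

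\subsection{Views}

Let $T$ be a finite non-empty set of terms. A \emph{$T$-pattern} is an expression $\pred{P}(w_1,\dots,w_k)$ with $\pred{P}\in\sig$ of arity $k$ and $w_i\in T\cup\{*\}$, in which \emph{the wildcard $*$ occurs only at unmarked positions}. An atom $\pred{P}(t_1,\dots,t_k)$ \emph{matches} this pattern if $t_i=w_i$ whenever $w_i\neq *$. A pattern \emph{holds} in $\I$ if some atom of $\I$ matches it. Functions on $T$ act on $T$-patterns argumentwise, leaving $*$ unchanged.

\begin{definition}\label{def:view}
The \emph{$T$-view} built from a set $\Pi$ of $T$-patterns is the instance obtained from $\Pi$ by replacing each occurrence of $*$ by its own fresh term, called a \emph{blank}. Its domain consists of $T$ and the blanks. For $T\subseteq\dom{\I}$, we write $\view{\I}{T}$ for the $T$-view built from all $T$-patterns that hold in $\I$.
\end{definition}

Up to the names of blanks, there are only finitely many $T$-views, and each of them is finite.

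\begin{observation}\label{obs:view}
Let $\V$ be the $T$-view built from $\Pi$. A function $g\colon T\to\dom{\I}$ extends to a homomorphism $\V\to\I$ if and only if $g(\pi)$ holds in $\I$ for all $\pi\in\Pi$. In particular:

\textup{(a)} If $T\subseteq\dom{\I}$, some homomorphism $\view{\I}{T}\to\I$ fixes $T$.

\textup{(b)} If $g$ extends to a homomorphism $\V\to\I$ and $g(T)\subseteq U$ for a finite set $U\subseteq\dom{\I}$, then $g$ also extends to a homomorphism $\V\to\view{\I}{U}$.
\end{observation}
\begin{proof}
Every blank occurs only once, so the atoms of $\V$ can be mapped independently of each other. This gives the equivalence, and (a) follows. In (b), each $g(\pi)$ is a $U$-pattern that holds in $\I$, and hence in $\view{\I}{U}$.
\end{proof}

The next lemma says that a rule application can be replayed on a view. It is the only place where we use stickiness.

\begin{lemma}\label{lem:local}
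Let $\I\step\J$, let $N=\dom{\J}\setminus\dom{\I}$, and let $T\subseteq\dom{\I}$ be finite and non-empty. Then there are an instance $\K$ with $\view{\I}{T}\step\K$ and a homomorphism $\view{\J}{T\cup N}\to\K$ that fixes $T$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the set of $(T\cup N)$-patterns that hold in $\J$. Call such a pattern \emph{old} if it already holds in $\I$. An old pattern mentions no term of $N$, so it is a $T$-pattern and holds in $\view{\I}{T}$. If all patterns in $\Pi$ are old, take $\K=\view{\I}{T}$. Then Observation~\ref{obs:view} applies to any function $T\cup N\to T$ that fixes $T$, and we are done.

Otherwise, $\J$ results from applying a rule $B\to\exists\bar z.\,H$ via some $h$, and $h(\alpha)$ matches a pattern of $\Pi$ for some $\alpha\in H$. Thus the marked positions of $h(\alpha)$ carry only terms of $T\cup N$. Call a variable $x$ of $B$ \emph{loose} if $h(x)\notin T$. As $h(x)\in\dom{\I}$, we then have $h(x)\notin T\cup N$, so $x$ is not at a marked position of $\alpha$. By stickiness,
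\begin{equation}\label{eq:loose}
\text{every loose variable occurs in $B$ only once, at an unmarked position.}
\end{equation}

In each atom $\beta\in B$, replace the loose variables by $*$ and every other variable $x$ by $h(x)$. By \eqref{eq:loose}, the result is a $T$-pattern. It is matched by $h(\beta)\in\I$, so it gives rise to an atom $\beta'$ of $\view{\I}{T}$. Let $h'$ send each loose variable of $\beta$ to the blank at the same position of $\beta'$. This is well defined by \eqref{eq:loose}. On all other variables of the rule, including $\bar z$, let $h'$ agree with $h$. Then $h'(\beta)=\beta'$ for all $\beta\in B$, so we can apply the rule to $\view{\I}{T}$ via $h'$. Let $\K$ be the result. Its set of new terms is again $N$.

Every $\pi\in\Pi$ holds in $\K$. This is clear if $\pi$ is old. If not, $\pi$ is matched by $h(\gamma)$ for some $\gamma\in H$. Then $h'(\gamma)$ matches $\pi$ too, because $h'(x)=h(x)$ whenever $h(x)\in T\cup N$. By Observation~\ref{obs:view}, the identity on $T\cup N$ extends to the required homomorphism.
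\end{proof}

\subsection{Automata over Views}\label{sec:automata}

A \emph{link} is a triple $L=(\V,u,v)$ where $\V$ is a $\{u,v\}$-view; we allow $u=v$. We write $\I\models L(s,t)$ if some homomorphism $\V\to\I$ sends $u$ to $s$ and $v$ to $t$. Links that differ only in the names of their terms are identified. Hence \emph{there are finitely many links}, and we can use them as an alphabet.

Consider a finite set of \emph{states} and a set $\Delta$ of \emph{transitions} $(p,L,q)$, where $p,q$ are states and $L$ is a link. A \emph{configuration} is a pair of a term and a state. There is a \emph{step} from $(s,p)$ to $(t,q)$ in $\I$ if $\I\models L(s,t)$ for some $(p,L,q)\in\Delta$. A \emph{$\Delta$-run} in $\I$ is a sequence of zero or more consecutive steps, starting at a term of $\I$.

\begin{observation}\label{obs:runs}
Homomorphisms map runs to runs. A run in $\I$ that visits only terms of a finite set $U\subseteq\dom{\I}$ is also a run in $\view{\I}{U}$.
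\end{observation}
\begin{proof}
The first claim holds because homomorphisms compose. For the second, apply Observation~\ref{obs:view}(b) to each step.
\end{proof}

\runin{The automaton of a query.}
Given $Q=\exists\bar z.\,A(x,y)$, take a nondeterministic automaton for $A$ with $\varepsilon$-moves, one initial state, and one final state. With $u\neq v$, replace its labels by links:
\[
\pred{E}\mapsto(\{\pred{E}(u,v)\},u,v),\qquad
\pred{E}^-\mapsto(\{\pred{E}(v,u)\},u,v),\qquad
\varepsilon\mapsto(\emptyset,u,u).
\]
These views use no wildcard, so they are admissible under any marking. The link $\top=(\emptyset,u,v)$ holds for all pairs of terms. If $x$ is quantified, add a new initial state with a $\top$-transition to the former one. If $y$ is quantified, add a new final state with a $\top$-transition from the former one.

Let $\Delta$ be the resulting set of transitions, and let $q_0$ and $\qfin$ be the initial and the final state. We always write $Q$ with two arguments, ignoring those that correspond to quantified variables. For every instance $\I$ and all $s,t\in\dom{\I}$, we then have
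\begin{equation}\label{eq:query}
\I\models Q(s,t)\iff\text{there is a $\Delta$-run in $\I$ from $(s,q_0)$ to $(t,\qfin)$.}
\end{equation}
Accordingly, we pad $\bar a$ to a pair $(a,b)$ with arbitrary constants of $\db$.

\subsection{Construction of \texorpdfstring{$\Delta^+$}{the Saturated Automaton}}

\begin{definition}\label{def:shortcut}
A transition $(p,(\V,u,v),q)$ is a \emph{shortcut} for a set $\Gamma$ of transitions if there is a $\Gamma$-run from $(u,p)$ to $(v,q)$ in some instance $\K$ with $\V\step\K$. Starting from $\Delta$, keep adding a missing shortcut for the current set until none is missing. Call the result $\Delta^+$.
\end{definition}

Since rules contain no constants, this definition does not depend on the names of the terms in a link. The process terminates, because no states are added and there are finitely many links. It is also effective. Up to the names of new terms, a view $\V$ admits finitely many $\K$ with $\V\step\K$, and finding a run in $\K$ is a reachability problem in a finite graph.

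\begin{example}
Take the following rules, with no position marked:
\begin{gather*}
\pred{A}(x)\wedge\pred{B}(y)\to\exists z.\,\pred{P}(x,y,z),\\
\pred{P}(x,y,z)\to\pred{E}(x,z),\qquad
\pred{P}(x,y,z)\to\pred{F}(z,y).
\end{gather*}
Writing links by their patterns, $(\pred{E}\pred{F})^*$ is described by the transitions $(p,\pred{E}(u,v),q)$ and $(q,\pred{F}(u,v),p)$. The last two rules yield the shortcuts $(p,\pred{P}(u,*,v),q)$ and $(q,\pred{P}(*,v,u),p)$. Applied to the view $\{\pred{A}(u),\pred{B}(v)\}$, the first rule creates an atom $\pred{P}(u,v,n)$, and there is now a run $(u,p),(n,q),(v,p)$. So we also add $(p,\{\pred{A}(u),\pred{B}(v)\},p)$, which skips the new term.
\end{example}

Two properties of $\Delta^+$ remain to be shown. In models of $\rs$ it connects no more configurations than $\Delta$ does, and its runs survive the undoing of a rule application.

\begin{lemma}\label{lem:sound}
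Let $\M\models\rs$. If there is a $\Delta^+$-run from $(s,p)$ to $(t,q)$ in $\M$, then there is also a $\Delta$-run from $(s,p)$ to $(t,q)$ in $\M$.
\end{lemma}
\begin{proof}
By induction on the construction, it suffices to replace a step in $\M$ that uses a shortcut for a set $\Gamma$ by a $\Gamma$-run. Let the step lead from $(s,p)$ to $(t,q)$ using the shortcut $(p,(\V,u,v),q)$, and let $\K$ be as in Definition~\ref{def:shortcut}. Some homomorphism $\V\to\M$ sends $u$ to $s$ and $v$ to $t$. By Observation~\ref{obs:chase}(a), it extends to $\K$. The extension maps the $\Gamma$-run in $\K$ to a $\Gamma$-run from $(s,p)$ to $(t,q)$ in $\M$.
\end{proof}

\begin{lemma}\label{lem:undo}
Let $\I\step\J$ and $s,t\in\dom{\I}$. If there is a $\Delta^+$-run from $(s,p)$ to $(t,q)$ in $\J$, then there is one in $\I$.
\end{lemma}
\begin{proof}
Let $N=\dom{\J}\setminus\dom{\I}$. Cut the run wherever it visits $\dom{\I}$, and treat the pieces separately. We may thus assume that all its intermediate terms are in $N$.

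Put $T=\{s,t\}$. By Observation~\ref{obs:runs}, the run is a run in $\view{\J}{T\cup N}$. The homomorphism of Lemma~\ref{lem:local} maps it to a run from $(s,p)$ to $(t,q)$ in some $\K$ with $\view{\I}{T}\step\K$. Hence, for $L=(\view{\I}{T},s,t)$, the transition $(p,L,q)$ is a shortcut for $\Delta^+$, and so it belongs to $\Delta^+$. By Observation~\ref{obs:view}(a), we have $\I\models L(s,t)$. Thus a single step leads from $(s,p)$ to $(t,q)$ in $\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta^+$ is computable and $\db$ is finite, it suffices to show that
\begin{equation}\label{eq:main}
\db,\rs\models Q(a,b)\iff\text{there is a $\Delta^+$-run in $\db$ from $(a,q_0)$ to $(b,\qfin)$.}
\end{equation}
Suppose that $Q(a,b)$ is entailed, and take $\db=\I_0\step\dots\step\I_n$ as in Observation~\ref{obs:chase}(b). By \eqref{eq:query} and $\Delta\subseteq\Delta^+$, a run as required exists in $\I_n$. Applying Lemma~\ref{lem:undo} $n$ times yields one in $\db$. Conversely, such a run in $\db$ is also a run in every model $\M$ of $\db$ and $\rs$. Lemma~\ref{lem:sound} and \eqref{eq:query} then give $\M\models Q(a,b)$.
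\end{proof}

\runin{The role of binary predicates.}
\citet{ONR24} also show that entailment becomes undecidable if paths may use the first two positions of predicates of higher arity. In our proof, binarity is needed only to translate letters into links. A letter of higher arity would require the expression $\pred{P}(u,v,*,\dots,*)$, which is not a pattern if one of the ignored positions is marked.

\subsection{Complexity}

The set $\Delta^+$ does not depend on the database, so \eqref{eq:main} rewrites $Q$ into a path query over links. This gives the following bounds.

\begin{corollary}\label{cor:complexity}
2RPQ entailment under sticky rulesets is in \textsc{2ExpTime}, and in \textsc{ExpTime} if predicate arities are bounded. It is \textsc{NL}-complete in data complexity.
\end{corollary}
\begin{proof}
Let $\ell$ be the input size and $k$ the maximal arity. There are at most $n=|\sig|\cdot 3^k$ patterns over $\{u,v\}$. Hence there are at most $2^{n+1}$ links, each with at most $kn+2$ terms. A view of a link admits at most $\ell\,(kn+2)^{\ell}=2^{\mathrm{poly}(\ell)}$ rule applications, up to the names of new terms. By Observation~\ref{obs:view}, a link can be tested pattern by pattern in polynomial time. Computing $\Delta^+$ and checking \eqref{eq:main} therefore takes time $2^{O(n)+\mathrm{poly}(\ell)}$, which gives the first two claims.

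For fixed $\sig$, $\rs$, and $Q$, the right-hand side of \eqref{eq:main} is a reachability problem in a graph with $O(|\dom{\db}|)$ vertices whose edges can be tested in logarithmic space. Hardness holds already for $\rs=\emptyset$ and the query $\pred{E}^*(x,y)$.
\end{proof}

\section{Generalizing to Conjunctions}

\begin{theorem}\label{thm:conj}
C2RPQ entailment under sticky rulesets is decidable, and it is \textsc{NL}-complete in data complexity.
\end{theorem}

We again undo rule applications. The additional difficulty is that paths may now share an endpoint that is about to disappear. As in the query rewriting of \citet{BOS15}, we move such endpoints to older terms. Each path is trimmed to the part between its first and its last old term, and a view records why the trimmed parts can be restored. The number of paths never grows, so views of bounded size suffice.

\subsection{Sketches}

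Write $Q(\bar a)$ as $\exists\bar z.\,\bigwedge_{i=1}^m A_i(x_i,y_i)$, where each $x_i$ and $y_i$ is in $\bar z$ or in $\bar a$. Let $C$ be the set of constants in $\bar a$; if $\bar a$ is empty, let $C$ consist of one constant of $\db$. All instances in this section contain $C$. Let $\Delta$ be the disjoint union of the automata that Section~\ref{sec:automata} assigns to the quantifier-free queries $A_i(x,y)$, with initial states $p_i$ and final states $q_i$. By a run we now mean a $\Delta^+$-run. For a set $F$ of pairs of configurations, a \emph{run given $F$} may in addition jump from $c$ to $c'$ whenever $(c,c')\in F$.

\begin{definition}
A \emph{sketch} is a pair $\sigma=(\V,G)$, where $G$ is a set of at most $m$ pairs of configurations and $\V$ is a $T_G$-view. Here, $T_G$ consists of $C$ and the terms occurring in $G$. The sketch \emph{holds in $\I$ given $F$} if there is a homomorphism $g\colon\V\to\I$ fixing $C$ such that, for each $((u,p),(v,q))\in G$, some run given $F$ leads from $(g(u),p)$ to $(g(v),q)$ in $\I$. We omit ``given $F$'' if $F=\emptyset$.

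A sketch $(\V',G')$ \emph{supports} $\sigma$ if $\sigma$ holds in $\K$ given $G'$, for some $\K$ with $\V'\step\K$.
\end{definition}

We identify sketches that differ only in the names of terms outside $C$. As $|T_G|\le|C|+2m$, there are finitely many sketches. Support is decidable by finite search, just as for shortcuts.

Let $\sigma_Q$ be the sketch whose view has no atoms and whose pairs are $((x_i,p_i),(y_i,q_i))$ for $1\le i\le m$. It holds in every instance that satisfies $Q(\bar a)$. By Lemma~\ref{lem:sound}, the converse is true for instances that satisfy $\rs$. Let $\Sigma$ be the least set of sketches that contains $\sigma_Q$ and every sketch supporting a member of $\Sigma$. This set is computable.

\subsection{Correspondence between Sketches and Entailment}

\begin{lemma}\label{lem:sketch-sound}
Let $\M\models\rs$. If $\sigma'$ holds in $\M$ and supports $\sigma$, then $\sigma$ holds in $\M$.
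\end{lemma}
\begin{proof}
Let $\sigma'=(\V',G')$ hold in $\M$ via $g'$, and let $\sigma$ hold in $\K$ given $G'$ via $g$, where $\V'\step\K$. Extend $g'$ to $\K$ by Observation~\ref{obs:chase}(a). It maps steps in $\K$ to steps in $\M$, and it maps each jump from $G'$ to two configurations connected by a run in $\M$. Hence $\sigma$ holds in $\M$ via $g'\circ g$.
\end{proof}

\begin{lemma}\label{lem:sketch-undo}
If $\I\step\J$ and $\sigma$ holds in $\J$, then some sketch supporting $\sigma$ holds in $\I$.
\end{lemma}
\begin{proof}
Let $\sigma=(\V,G)$ hold in $\J$ via $g$, and choose a witnessing run for each pair in $G$. For each chosen run that visits $\dom{\I}$, form the pair of its first and its last configuration with a term in $\dom{\I}$. Let $G'$ be the set of these pairs, let $T=T_{G'}$, and let $\sigma'=(\view{\I}{T},G')$. By Lemma~\ref{lem:undo}, each pair in $G'$ is connected by a run in $\I$. Together with Observation~\ref{obs:view}(a), this shows that $\sigma'$ holds in $\I$.

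It remains to show that $\sigma'$ supports $\sigma$. Let $U=T\cup(\dom{\J}\setminus\dom{\I})$. In each chosen run that visits $\dom{\I}$, replace the part between the two selected configurations by a jump. All chosen runs are now runs given $G'$ that visit only terms of $U$. Their endpoints have not changed, and $g$ fixes $C$, so $g(T_G)\subseteq U$. By Observations~\ref{obs:view}(b) and~\ref{obs:runs}, the sketch $\sigma$ holds in $\view{\J}{U}$ given $G'$. Lemma~\ref{lem:local} provides $\K$ with $\view{\I}{T}\step\K$ and a homomorphism $\view{\J}{U}\to\K$ that fixes $T$. This homomorphism fixes $C$ and every pair in $G'$, so $\sigma$ holds in $\K$ given $G'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
We claim that $\db,\rs\models Q(\bar a)$ if and only if some sketch in $\Sigma$ holds in $\db$. The latter condition is decidable.

If $Q(\bar a)$ is entailed, Observation~\ref{obs:chase}(b) gives $\db=\I_0\step\dots\step\I_n$ such that $\sigma_Q$ holds in $\I_n$. Applying Lemma~\ref{lem:sketch-undo} $n$ times yields a member of $\Sigma$ that holds in $\db$. Conversely, a member of $\Sigma$ that holds in $\db$ holds in every model $\M$ of $\db$ and $\rs$. By repeated use of Lemma~\ref{lem:sketch-sound}, so does $\sigma_Q$, and therefore $\M\models Q(\bar a)$.

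For fixed $\sig$, $\rs$, and $Q$, the set $\Sigma$ depends, up to renaming $C$, only on which entries of $\bar a$ coincide. It can thus be precomputed. To test a fixed sketch in $\db$, we guess the images of its terms and solve at most $m$ reachability problems, which is possible in \textsc{NL}. Hardness follows from Corollary~\ref{cor:complexity}.
\end{proof}

\section{Conclusion}

We have derived the decidability of (2)RPQ entailment under sticky rulesets from one local property. Whatever a rule application contributes to the view on a set $T$ and on the new terms can be reproduced from the view on $T$ alone. For sets of at most two terms, this lets us compile the rules into the automaton of the query. For larger sets of bounded size, it settles the case of C2RPQs.

We leave two questions open:
\begin{itemize}
\item What is the exact combined complexity of 2RPQ and C2RPQ entailment under sticky rulesets? We do not claim that the time bounds of Corollary~\ref{cor:complexity} are optimal.
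\item Can the method be adapted to \emph{sticky-join} rulesets \citep{CGP12}? There, a variable that is repeated within one body atom may be dropped, so statement \eqref{eq:loose} no longer holds as it stands.
\end{itemize}

\end{document}
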